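# The Price of Batch Planning in Active 3D Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

A steerable lidar fires $K$ out of $N$ available rays at each position of a path. We ask how much information is lost when these rays are planned in a few batches instead of one at a time, and we determine the worst-case exponent for occupancy maps with independent voxels. With one batch per position and $K\ge\sqrt N$, the loss is a factor $N/K$ up to a logarithm. A greedy controller which replans after every ray can lose as much. For $K\ge N^{1/3}$, we give a polynomial-time planner with two batches per position which loses only $(N/K)^{1/2+\varepsilon}$, up to logarithms, against the optimal reactive controller. No two-batch planner has a smaller exponent than $1/2$, even for straight rays from one point. For general lists of rays, no constant number of batches does either.

## 1. Introduction

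Zimmermann, Petříček, Šalanský and Svoboda [1] steer a solid-state lidar by a loop of measuring, reconstructing and planning. Their planner weights each voxel by the entropy of its occupancy, and it predicts occlusions from the same occupancy probabilities. All rays of a position are chosen together, and the approximation ratio is measured against the best *fixed* set of rays.

The sensor could be more reactive than that. When a ray passes through a voxel which was probably occupied, other rays through that voxel become valuable at once. Replanning after every ray is expensive, so we ask how much of its benefit remains with $r$ batches per position.

The table gives the worst-case ratio between the information gained by the optimal ray-by-ray controller and by the best $r$-batch planner. In the table, $N$, the path length and the ray length are polynomial in $N/K$.

| Batches per position | Worst-case ratio | Range | Rays in the lower bound |
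|---|---|---|---|
| $1$ | $(N/K)^{1+o(1)}$ | $K\ge N^{1/2}$ | straight, from one point |
| $2$ | $(N/K)^{1/2+o(1)}$ | $K\ge N^{1/3}$ | straight, from one point |
| fixed $r\ge3$ | $(N/K)^{1/2+o(1)}$ | $K\ge N^{1/3}$ | general voxel sequences |

The sensor in [1] has $N=19200$ and $K=200$, which lies in all three ranges.

The main contribution is the two-batch upper bound, Theorem 4.1. It holds for any ray geometry and any occupancy probabilities. The optimal controller may spend many positions finding openings that it uses much later. Our planner never looks at the rays of future positions, yet the path length enters its ratio only through logarithms.

## 2. Previous work

Mutual information is a standard objective for range sensing in occupancy grids [2]. The greedy guarantees in [1] and in the view planning of Lauri et al. [3] compare a plan with the best fixed plan. Gofer et al. [4] sample depth in several phases per frame and evaluate the benefit experimentally. We know of no earlier bound against the optimal reactive controller under occlusion, other than the factor $N/K$ of uniform sampling.

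When the outcomes of measurements are independent, the advantage of adaptivity is at most $e/(e-1)$ under a matroid constraint [5] and at most $2$ under prefix-closed constraints [6]. Asadpour and Nazerzadeh [5] also show that it can be linear without independence. Our one-batch example is a geometric instance of that phenomenon, since rays which share a voxel have dependent outcomes.

Adaptive submodularity [7] allows some dependence. It makes the reactive greedy controller near-optimal and permits batching [8]. Influence maximization with full-adoption feedback has this property, and de Azevedo and Hennebelle [9] bound its adaptivity gap by $O(\log n/\log\log n)$ on $n$ vertices. These results use the fact that an observation never increases the expected value of another measurement, which is false under occlusion. Ghuge et al. [10] give trade-offs between rounds and covering cost for correlated items. Their bounds depend on the number of scenarios, which is exponential for an occupancy map.

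We borrow several standard ideas. The sampling estimate in Lemma 4.2 is of Clarkson's type [11], and our phantom obstacles are a form of sprinkling [12]. Randomly blocked trees give adaptivity gaps for Boolean function evaluation in [13]. Our last lower bound is a pointer-chasing construction [14].

## 3. Overview of the model

In the scene $Y$, voxel $i$ is occupied with known probability $q_i$, independently of the others. We write $p_i=1-q_i$ and $\epsilon_i=-q_i\ln q_i-p_i\ln p_i$, so that $\epsilon_i\ge\min(p_i,q_i)$. The entropy of a set of voxels is the sum of their $\epsilon_i$.

A *ray* is a sequence of at most $D$ distinct voxels. Firing it *covers* its voxels up to and including the first occupied one and reveals their states. If all are free, all are covered. In [1] a ray without a return is discarded, and the two conventions agree when every ray ends in a wall.

The vehicle visits positions $l=1,\dots,L$ in order. At position $l$ it fires at most $K$ rays from a list $V_l$ of $N\ge K$ rays. Shorter lists are padded with empty rays, and rays of different positions count as different objects.

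The *gain* of a strategy is the expected entropy of all covered voxels. By the chain rule, this is the mutual information between the scene and the measurements. It is also the loss reduction in the planning model of [1], computed without treating the rays as independent. We do not model the reconstruction network.

A *controller* may choose each ray after seeing all earlier readings, and $\mathrm{OPT}$ is the largest gain of a controller. An *$r$-batch planner* divides its $K$ rays at each position into $r$ batches and chooses each batch from the readings of earlier batches. It may be randomized. If its gain is $A$, its approximation ratio is $\rho=\mathrm{OPT}/A$.

A uniformly random $K$-subset at each position covers every visible voxel with probability at least $K/N$. One batch therefore achieves

$$\rho\le N/K. \tag{1}$$

## 4. Planning with two batches

A controller profits from voxels which were probably occupied but turn out to be free. If many rays cross such a voxel, a random first batch finds it with fair probability. If few rays cross it, it is worth little, unless those rays find further openings for later positions. Our planner follows such chains of discoveries, and we show that they die out geometrically.

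Fix an integer $m\ge1$ and assume $K\ge N^{1/3}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ in this section depend only on $m$. Put

$$k=\lfloor K/4\rfloor,\qquad R=\frac Nk,\qquad T=\lceil 3+\ln(N^3L^2D)\rceil,\qquad n=\min\Big\{\lceil\sqrt R\rceil,\Big\lfloor\frac{k}{2m+2}\Big\rfloor\Big\},$$

$$\eta=\frac{R^{-1/m}}4,\qquad \lambda=\frac{\eta}{12Tn},\qquad \delta=2Tn\lambda=\frac\eta6,\qquad \theta=(2T)^{-m-2}.$$

We assume $k\ge 2m+2$, because otherwise $N\le K^3$ is bounded and uniform sampling suffices by (1). Then $K\le7k$ and $\sqrt R\le19k$, so $n=\Theta(\sqrt R)$. Also $n\le R$ and $(m+1)n\le k/2$.

Section 4.1 describes the planner and Section 4.2 derives its ratio. Section 4.3 gives a simpler planner for short paths.

### 4.1. The planner

**Cutting.** We cut each ray after the first voxel at which the running sum of the $q_i$ reaches $T-1$, and ignore readings beyond the cut. Every ray now has $\sum q_i\le T$. Call a voxel *light* if $q_i\le1/2$, *heavy* otherwise, and *opaque* if $p_i\le\lambda$. Since $\epsilon_i\le q_i\ln(e/q_i)\le q_i\ln D+1/D$,

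$$\text{each ray has at most } 2T \text{ heavy voxels and entropy at most } T^2. \tag{2}$$

**Phantoms.** The planner declares each light voxel a *phantom* independently with probability $\theta q_i/p_i$. Let $Y^+$ be $Y$ with all phantoms made occupied. A light voxel is occupied in $Y^+$ with probability $(1+\theta)q_i\le2q_i$. The planner obtains the reading of a ray in $Y^+$ by stopping its real reading at the first phantom.

**Survey.** At each position the planner fires $k$ independent uniform *survey* rays. Let $\mathcal F_l$ consist of the survey rays of positions $1,\dots,l$ and their readings in $Y^+$. A voxel is *known at $l$* if these rays cover it in $Y^+$, and *unknown* otherwise. Given $\mathcal F_l$, the unknown voxels keep their prior distribution.

The following notions for a ray $j\in V_l$ refer to $\mathcal F_l$.

- Its *front* is the prefix ending at the first voxel which is either known to be occupied in $Y^+$, or unknown and heavy. If there is no such voxel, the front is the whole ray.
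- It is *hazy* if the unknown light voxels of its front have $\sum q_i>\eta$.
- If it is not hazy and its front ends at an unknown heavy voxel, that voxel is its *gate*. Other rays have no gate.
- It is *live* if it is hazy or has a free gate.

**Groups.** For each voxel $c$, list the rays with gate $c$ in order of position, breaking ties by index. Split the list into consecutive *groups* of $n$ rays, the last possibly incomplete. We distinguish the *first group* of $c$ from its *later groups*, each of which has a full predecessor. Each hazy ray forms a group by itself. The group of $j\in V_l$ is determined by $\mathcal F_l$, and either all rays of a group are live or none is.

> **Algorithm 1: Two-batch planning at position $l$**
>
> 1. **First batch.** Fire the $k$ survey rays and $k$ further independent uniform rays, called *scouts*.
> 2. Repeat $k$ times: choose the non-hazy ray whose front has the largest entropy of unknown, unclaimed voxels, and *claim* these voxels permanently. Let $\mu_l$ be the largest such entropy left afterwards, or $0$ if all rays are hazy.
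> 3. For each scout which passed through its gate in $Y$, *launch* the successor of its group, even if that successor has no rays yet. Launch each hazy ray of $V_l$ by an independent coin with probability $n/R$.
> 4. *Request* a ray of $V_l$ if (i) its group has been launched, or (ii) it is in the first group of an opaque gate through which a requested ray passed at an earlier position.
> 5. **Second batch.** Fire the rays chosen in line 2. If at most $k$ rays are requested, fire these too.

The algorithm fires at most $4k\le K$ rays per position and runs in polynomial time.

### 4.2. Approximation ratio of the planner

Let $A$ be the gain of Algorithm 1 on the cut rays. Its gain on the original rays is at least $A$.

**Lemma 4.1.** *Cutting decreases $\mathrm{OPT}$ by at most $A$.*

*Proof.* Take a ray which was cut. Let $\pi\le1/e$ be the probability that its shortest prefix with $\sum q_i\ge1$ is entirely free. The gain of the cut ray alone is the entropy of its reading, which is at least $\pi\ln(1/\pi)\ge\pi$. The survey fires it with probability at least $1/N$, so $\pi\le NA$.

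The rest of the cut ray has $\sum q_i\ge T-3$. Hence the whole cut ray is free with probability at most $NAe^{3-T}$. Unless this happens to one of the $NL$ rays, cutting changes no reading. A controller never covers more entropy than $NLD$, so the loss is at most $N^3L^2De^{3-T}A\le A$. $\square$

From now on, all rays and $\mathrm{OPT}$ refer to the cut instance.

**Lemma 4.2.** *Let $S$ be the entropy of all claimed voxels, and let $W$ be the expected number of live rays. Then*

$$\mathbb E S\le2A,\qquad K\,\mathbb E\sum_l\mu_l\le14A,\qquad W\le 2RA/\eta .$$

*Proof.* Given $\mathcal F_l$, a non-hazy ray covers its whole front in $Y^+$, and hence in $Y$, with probability at least $1-2\eta\ge1/2$. Claims are determined by $\mathcal F_l$, so $\mathbb E S\le2A$. The greedy choice gives $S\ge k\sum_l\mu_l$, and the second bound follows.

For $j\in V_l$, let $\Delta_j$ be the expected entropy, given $\mathcal F_l$, of the unknown voxels which $j$ covers in $Y^+$. If $j$ has gate $c$, then $\Delta_j\ge p_c/2$. If $j$ is hazy, take its unknown light voxels in order until their $q_i$ sum to more than $\eta$. Each is covered with probability at least $1/2$, so $\Delta_j\ge\eta/2$. In all cases $\Pr(j\text{ is live}\mid\mathcal F_l)\le2\Delta_j/\eta$.

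For a fixed scene, covered entropy is submodular. The expected increments of successive uniform draws from $V_l$ are therefore non-increasing. A $(k+1)$st survey ray would add $N^{-1}\mathbb E\sum_{j\in V_l}\Delta_j$, which is at most $1/k$ of what the first $k$ add. Summing over positions gives $\mathbb E\sum_j\Delta_j\le RA$. $\square$

A *chain of length $d\ge0$* is a sequence $j_0,\dots,j_d$ of live rays at strictly increasing positions with two properties. Its gates are distinct, and each $j_t$ with $t\ge1$ is in the first group of an opaque gate lying on $j_{t-1}$. For a live group $U$, let $\mathcal K(U)$ be the set of last rays of chains starting in $U$.

Every requested ray lies in $\mathcal K(U)$ for a launched group $U$. To see this, trace rule (ii) back to a launched group and shortcut any repeated gate. The gate of $U$ cannot recur, because its first group precedes $U$.

**Lemma 4.3.** *Let $\mathcal P$ be a random set of live rays. Suppose that membership of $j\in V_l$ is determined by $\mathcal F_l$, the state of the gate of $j$, and the light voxels of $Y^+$. Then the expected number of chains of length $d$ starting in $\mathcal P$ is at most $\delta^d\,\mathbb E|\mathcal P|$.*

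*Proof.* Fix rays $j_0,\dots,j_{d-1}$ and an opaque voxel $c$ on $j_{d-1}$. Consider the event that these rays form a chain starting in $\mathcal P$, that $c$ is none of its gates, and that $c$ is unknown at the position of $j_{d-1}$. Changing the state of $c$ does not affect this event. Given the event, $c$ is thus free with probability at most $\lambda$, and it then yields at most $n$ extensions. There are at most $2T$ choices of $c$, so each step multiplies the expected count by at most $2Tn\lambda=\delta$. $\square$

We now introduce the controller. Let $Y^\circ$ be a fresh sample from the distribution of $Y$ given $Y^+$. Then $(Y^\circ,Y^+)$ is distributed as $(Y,Y^+)$, and the three scenes agree on all heavy voxels.

Run a deterministic optimal controller on $Y^\circ$, and let $J$ be its set of rays. Let $z_j$ be the entropy of the voxels which $j\in J$ is the first to cover. Then $\mathbb E\sum_{j\in J}z_j=\mathrm{OPT}$. The purpose of this coupling is that, given $Y^+$, the controller's choices say nothing about which light obstacles really stop a scout.

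The next lemma bounds branching when the order of discoveries is adaptive. An *inspection* is a procedure which is given the survey directions and the light voxels of $Y^+$ and $Y^\circ$. It opens heavy voxels one at a time, choosing each from what it has seen, and it builds a set of rays called *members*. Each member may *test*, that is, open, at most $2T$ opaque voxels not opened before. A test which finds a free voxel admits at most $n$ further members. All other members are *seeds*.

**Lemma 4.4.** *Let $X$ be the number of members of an inspection.*

*(a) $\mathbb EX$ is at most twice the expected number of seeds.*

*(b) If there are at most $n$ seeds, then $\mathbb E[X\,\mathbf 1\{X>(m+1)n\}]\le n/R$.*

*Both bounds also hold conditionally on an initial stage without tests.*

*Proof.* Given the past, each test succeeds with probability at most $\lambda$. The expected number of admitted members is therefore at most $\delta\,\mathbb EX$, which gives (a).

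In (b), the first $s$ successes, if they occur, lie among the first $2Tns$ tests. This has probability at most $\binom{2Tns}{s}\lambda^s\le(e\delta)^s$. With $s$ successes we have $X\le(s+1)n\le2^sn$. As $2e\delta\le\eta$, the expectation is at most $n\sum_{s>m}\eta^s\le n\eta^m\le n/R$. $\square$

Call $j\in J$ *active* if it is hazy or passes through its gate in $Y^\circ$. Active rays are live.

Let $j\in V_l$ be an active ray in the first group of its gate $c$. Let $j^-\in V_{l^-}$ be the first ray of $J$ to cover $c$. We call $j$ *paid* if $\mu_l>\lambda$, or $c$ has been claimed by position $l$, or $c$ is the gate of some ray in $V_{l^-}$. Otherwise we call $j$ a *child* of $j^-$. For a child we have $p_c\le\epsilon_c\le\mu_l\le\lambda$, and consequently

$$c\text{ is opaque},\qquad l^-<l,\qquad c\text{ is unknown at }l^-,\qquad c\text{ is not the gate of }j^-. \tag{3}$$

Let $\Lambda_l$ be the number of chains ending at position $l$. Call the position *crowded* if $\Lambda_l>M$, where $M=kR/(8mn)$. Call a ray with a gate *murky* if more than $m$ voxels before its gate are occupied in $Y^+$. The following rays are *exceptional*:

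1. paid rays and their descendants;
2. rays of $J$ at crowded positions and their descendants;
3. last rays of chains of length $m$;
4. last rays of chains starting in a group whose predecessor contains a murky ray;
5. rays of $\mathcal K(U)$ for live groups $U$ with $|\mathcal K(U)|>(m+1)n$.

**Lemma 4.5.** *The expected number of exceptional rays is $O(TnA/\eta)$.*

*Proof.* Note that $nW/R\le2nA/\eta$ by Lemma 4.2.

*Class 1.* The expected number of rays of $J$ at positions with $\mu_l>\lambda$ is at most $14A/\lambda$. A heavy voxel is unknown when it is claimed, so the expected number of free claimed heavy voxels is at most $\mathbb ES\le2A$.

Any other paid ray has a free gate $c$ which is an unclaimed gate at the position $l^-$ where the controller first covers it. Thus $p_c\le\mu_{l^-}$. Replay the positions in order, with the survey before the controller at each position. Such a voxel is still unopened when the controller reaches it, and the controller reaches at most $2TK$ heavy voxels per position. The expected number of these free gates is therefore at most $2TK\,\mathbb E\sum_l\mu_l\le28TA$.

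Each gate accounts for at most $n$ paid rays. Their expected number is at most

$$14A/\lambda+2nA+28TnA=O(TnA/\eta).$$

The same replay is an inspection. Its seeds are the paid rays, and children of members are admitted. A ray is recognized as a member when it passes its gate. It then tests the unopened opaque voxels which it reaches. By (3), the gates of its children are among them. Lemma 4.4(a) shows that the descendants at most double the count.

*Class 2.* Let $Z_l$ count the rays of $J\cap V_l$ together with their descendants. Fix a sequence $\gamma$ of $d+1$ rays ending at position $l$. Replay the survey up to $l$ and open the gates of $\gamma$. This decides whether $\gamma$ is a chain.

If it is, replay the controller up to position $l-1$, and then continue as in Class 1. The seeds are now $J\cap V_l$ and the first groups of the gates of $\gamma$. Members test all unopened opaque voxels which they reach. By (3), each descendant is either a seed or admitted by a test. Lemma 4.4(a) gives

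$$\mathbb E[Z_l\mid\gamma\text{ is a chain}]\le2\big(K+(d+1)n\big)\le4K(d+1).$$

Summing over $\gamma$ with Lemma 4.3, we obtain

$$\mathbb E\sum_{l\text{ crowded}}Z_l\le\frac1M\,\mathbb E\sum_l\Lambda_lZ_l\le\frac{4KW}{M}\sum_{d\ge0}(d+1)\delta^d=O(nW/R).$$

*Class 3.* Lemma 4.3 gives at most $\delta^mW\le W/R$.

*Class 4.* Given $\mathcal F_l$, a ray of $V_l$ with a gate is murky with probability at most $(2\eta)^m\le1/R$, independently of the state of its gate. The live groups which follow a group with a murky ray thus contain at most $nW/R$ rays in expectation. By Lemma 4.3, at most $2nW/R$ chains start there in expectation.

*Class 5.* Fix $j\in V_l$, replay the survey up to $l$, and open the gate of $j$ if it has one. Suppose that $j$ is the earliest ray of a live group $U$. Take the rays of $U$ as seeds and continue through the positions, survey first. Each member tests all unopened opaque voxels lying on it. A success at $c$ admits the rays of the first group of $c$ at later positions. The members include $\mathcal K(U)$. Lemma 4.4(b), summed over $j$, gives at most $nW/R$. $\square$

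It remains to show that the planner fires the other active rays with fair probability. Say that $j'\in J$ *supports* $j\in J$ if $j'$ is the first ray of $J$ to cover some heavy voxel lying on $j$. In particular, a parent supports its child. Call $j$ *clear* if $Y^\circ$ and $Y^+$ agree on $j$ and on every ray reached from $j$ by passing to a supporter at most $m$ times.

**Lemma 4.6.** *The clear active rays satisfy $\mathbb E\sum z_j\ge\mathrm{OPT}/2-17A$.*

*Proof.* By (2), clearness of $j$ involves at most $2(2T)^m$ rays, and these are determined by $Y^\circ$. Given $Y^\circ$, the two scenes differ on any one ray with probability at most $2\theta T$. So $j$ fails to be clear with probability at most $1/T\le1/2$. Since $z_j$ is determined by $Y^\circ$, the clear rays contribute at least $\mathrm{OPT}/2$.

A clear inactive ray at position $l$ is not hazy and covers only voxels of its front. Apart from known and claimed voxels, that front has entropy at most $\mu_l$. By Lemma 4.2, these rays contribute at most $A+2A+14A$. $\square$

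**Lemma 4.7.** *Condition on $Y^+$, $Y^\circ$ and the survey. Algorithm 1 fires each clear, active, non-exceptional ray with probability at least $\frac{n}{4R}(\theta/2)^m$.*

*Proof.* Starting from such a ray $j$, follow parents for at most $m$ steps. The scenes $Y^\circ$ and $Y^+$ agree on all rays met. By (3), each parent covers in $Y^+$ an unknown heavy voxel which is not its gate. It is therefore hazy or has passed its gate, so it is active. The controller covers the gate of a parent before that of its child, so the gates are distinct. Hence the reversed sequence is a chain.

As $j$ is not exceptional, this chain has length less than $m$ and starts at a ray which is neither a child nor paid. That ray lies in a hazy or later group $U$. Moreover, no position of the chain is crowded, $|\mathcal K(U)|\le k/2$, and the predecessor of $U$, if any, has no murky ray.

Call a group *hit* if its coin succeeds or some scout falls in its predecessor. Every launched group is hit. Under our conditioning, hits are independent of $Y$. The group $U$ is hit with probability at least $1-e^{-n/R}\ge n/(2R)$.

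Condition further on $U$ being hit. If $U$ is a later group, condition also on which scout first falls in its predecessor and on that scout's ray $s$. Every other scout then takes any given value with probability at most $1/(N-n)\le2/N$. So every other group is hit with probability at most $2n/R$.

Fix a position of the chain. The expected number of chains which end there and start in a hit group other than $U$ is at most $2nM/R=k/(4m)$. By Markov's inequality and a union bound, with probability at least $1/2$ this number is at most $k/2$ at all positions of the chain. Each of these positions then has at most $k$ requests.

If $U$ is hazy, it is launched. Otherwise, the gate of $s$ is free, and at most $m$ voxels before it are occupied in $Y^+$. These voxels are light, and each is free in $Y$ independently with probability $\theta/(1+\theta)\ge\theta/2$. Thus $s$ launches $U$ with probability at least $(\theta/2)^m$, independently of the hits.

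Suppose that both events occur. The first ray of the chain is then requested and fired. Each parent passes through the gate of its child in $Y^+$, and hence in $Y$. By rule (ii), all rays of the chain are requested and fired in turn. $\square$

**Theorem 4.1.** *For every integer $m\ge1$ there is a constant $C_m$ such that, whenever $K\ge N^{1/3}$, a polynomial-time two-batch planner achieves*

$$\rho\le C_m\,(N/K)^{1/2+1/m}\,\big(\ln(3NLD)\big)^{m(m+2)}.$$

*Proof.* When fired, a clear ray covers in $Y$ everything it covers in $Y^\circ$. The voxel sets counted by the $z_j$ are disjoint. By Lemma 4.7, the clear, active, non-exceptional rays therefore have $\mathbb E\sum z_j\le(4R/n)(2/\theta)^mA$.

Each exceptional ray has $z_j\le T^2$ by (2). Lemmas 4.5 and 4.6 give

$$\frac{\mathrm{OPT}}2\le17A+O\Big(\frac{T^3n}{\eta}\Big)A+\frac{4R}{n}\Big(\frac2\theta\Big)^mA. \tag{4}$$

Substitute $n=\Theta(\sqrt R)$, $R\le7N/K$ and the values of $\eta$ and $\theta$. Lemma 4.1 adds at most $1$ to the ratio. $\square$

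### 4.3. Random-then-greedy planning

The loop in [1] starts with random rays and plans greedily afterwards. On a short path, doing both at every position already attains the exponent $1/2$.

The *random-then-greedy* planner first fires $2k$ independent uniform rays. It then builds a second batch of $2k$ rays greedily, using the exact expected gain given all its readings.

**Theorem 4.2.** *The random-then-greedy planner satisfies the bound of Theorem 4.1 with an additional factor $O(\sqrt L)$.*

*Proof.* The random rays alone give $\rho=O(R)$, so assume $L\le R$. Consider Algorithm 1 without rule (ii), with $\sqrt{R/L}$ in place of $\sqrt R$ in the definition of $n$. Let $A$ be its gain.

Declare every active ray in a first group exceptional. Given $\mathcal F_l$, the controller covers at most $2TKL$ heavy voxels, and each unclaimed gate of position $l$ is free with probability at most $\mu_l$ when first covered. As in Class 1, the new exceptional rays number at most $n(2A+28TLA)$ in expectation.

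Lemma 4.7 is now needed only for chains of length zero, which do not use rule (ii). Hence (4) holds with an additional factor $L$ in its middle term. With $n=\Theta(\sqrt{R/L})$, this variant satisfies the asserted bound.

We finish with the usual greedy comparison [15]. Give both planners the same first batches. The variant's second batch depends only on first-batch readings and on coins independent of the scene. At each position, its at most $2k$ rays add, in expectation, no more entropy beyond the greedy planner's coverage than the greedy batch itself adds. Summing over positions, $A$ is at most twice the gain of the random-then-greedy planner. $\square$

## 5. Lower bounds

All instances in this section have a single position.

**Theorem 5.1.** *Fix $r$ and let $N/K$ be sufficiently large.*

*(a) If $K\ge\sqrt N$, there is an instance on which every one-batch planner has $\rho=\Omega\big((N/K)/\ln(N/K)\big)$. So does the controller which always fires the ray of largest expected gain.*

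*(b) If $K\ge N^{1/3}$, there is an instance on which every two-batch planner has $\rho=\Omega\big(\sqrt{N/K}/\ln(N/K)\big)$.*

*(c) If $K\ge N^{1/3}$, there is an instance with $D=3$ on which every $r$-batch planner has $\rho=\Omega_r\big(\sqrt{N/K}/\ln(N/K)\big)$.*

*The instances in (a) and (b) can be realized by straight rays from one point in the unit voxel grid, with $D=O(N^3)$.*

*Proof.* For an integer $g$, a *window* is a voxel which is free with probability $1/g$. Its entropy is $h=\Theta(\ln g/g)$. A *target* is a voxel with $q_i=1/2$. Among $sg$ windows, at least $s$ are free with probability at least $1/2$, since an integer binomial mean is a median. In each case we show that $\mathrm{OPT}=\Omega_r(K)$, while the planner gains $O(hK)$.

(a) Let $g=\lfloor N/(2K)\rfloor$ and $s=\lfloor K/(2g)\rfloor$. Take $sg$ windows, each followed by $g$ targets of its own, with one ray per target. Add $K$ decoy rays, each consisting of a private voxel of entropy $3h$.

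A controller tests all windows and then covers the targets behind up to $s$ free ones. It uses at most $2sg\le K$ rays and gains $\Omega(K)$.

Before any reading, a ray other than a decoy has expected gain $h+\ln2/g\le2h$. Thus one batch gains at most $3hK$, and the greedy controller fires only decoys.

(b) Let $g=\lfloor\sqrt{N/K}/3\rfloor$ and $s=\lfloor K/(3g)\rfloor$. Take a tree with $g$ windows on the first level, $sg$ windows behind each of them, and $g$ targets behind each second-level window. It has $sg^3\le N$ rays.

A controller looks for a free first-level window, tests the windows behind it, and covers the targets behind $s$ free ones. It uses at most $g+2sg\le K$ rays and succeeds with probability at least $1/4$.

The first batch of a planner finds at most $K/g^2$ free second-level windows in expectation, and each has $g$ targets. Any ray which is not known to pass both its windows reaches its target with probability at most $1/g$. The planner therefore covers at most $2K/g$ targets in expectation. It gains at most $2hK$ from windows.

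(c) Let $g=\lfloor\sqrt{N/K}/(2r+1)\rfloor$ and $s=\lfloor K/((2r+1)g)\rfloor$. Take $s$ disjoint copies of the following structure.

There are layers $B_1,\dots,B_r$ of $g$ windows each and a layer $B_{r+1}$ of $g$ targets. Each $b\in B_t$ with $t\le r$ has $g$ private windows, called its *keys*. The rays are $(b)$ for $b\in B_1$, and $(a,b,b')$ for $b\in B_t$, a key $a$ of $b$, and $b'\in B_{t+1}$. In total there are $s(g+rg^3)\le N$ rays.

In each copy, a controller finds a free window in $B_1$, finds a free key for it, covers $B_2$, and continues in this way. It uses at most $(2r+1)g$ rays and covers all $g$ targets with probability at least $4^{-r}$.

For a planner, call a fired ray $(a,b,b')$ *lucky* if $b$ was uncovered when its batch was chosen and both $a$ and $b$ are free. While $b$ is uncovered, none of its keys is known to be free. So the expected number of lucky rays is at most $K/g^2$.

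Consider a copy without a lucky ray. We claim that after $t\le r$ batches, no target and no free window in a layer beyond $B_t$ has been covered. This holds for $t=0$. A ray which first violates it in batch $t$ passes through a free middle voxel in some $B_u$ with $u\ge t$. By induction that voxel was uncovered, so the ray is lucky, a contradiction.

Hence the planner covers at most $K/g$ targets in expectation. It gains at most $3hK$ from windows.

*Realization.* The instances in (a) and (b) are trees of depth at most three. Label each ray by digits $a_1,a_2,a_3\in\{0,\dots,N-1\}$, so that its $i$th voxel is identified by its first $i$ digits. Put $Q=4N$, and send the ray from $(0,\frac14,\frac12)$ in direction $(1,\sum_ia_iQ^{-i},0)$.

For $Q^i\le x\le Q^i+1$, its second coordinate lies in $[y_i+\frac14,y_i+\frac34]$, where $y_i=\sum_{t\le i}a_tQ^{i-t}$. In this slab the ray therefore meets a single grid voxel, and two rays meet the same voxel exactly when their first $i$ digits agree. Place the $i$th voxel of the ray there. Put a wall at $x=Q^3+1$ and make all other voxels free. $\square$

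## 6. Conclusions

One additional batch per position lowers the worst-case price of batch planning from $N/K$ to $\sqrt{N/K}$, up to lower-order factors. This is a better guarantee than greedy replanning after every ray can give. For general lists of rays, any constant number of further batches leaves the exponent unchanged.

The results concern noiseless measurements of independent voxels. The logarithmic factors are too large to predict performance on a present-day sensor. The instance for $r\ge3$ is not realized by straight rays from one point, so we have not determined whether a third batch helps under that additional restriction.
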